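\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\F}{\mathbb{F}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cost}{cost}

\title{Complexity of Knapsack and Bin-Packing After Harmonic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harmonic function with $k$ classes rounds sizes above $1/k$ up to unit fractions.
We ask whether unit fractions make packing problems easy to solve optimally.
We show that computing the max-knapsack-profit becomes NP-hard when the function may take
arbitrary values on its classes. We also show that bin-packing with unit fractions is
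strongly NP-hard, even for two bins and distinct sizes.
However, for denominators at most $k$, we can decide in $2^{O(\sqrt{k})}$ time whether
the items exactly fill a fixed number of bins. Under the Exponential Time Hypothesis,
this exponent is optimal up to a constant factor, and it must become nearly linear in $k$
when the number of bins is unrestricted.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In bin-packing, items of size at most 1 must be placed in as few unit bins as possible.
Many algorithms for this problem begin by rounding the sizes.
Lee and Lee \cite{leelee} analyzed their online algorithm using the \emph{harmonic function},
which rounds every size above $1/k$ up to a unit fraction.
Caprara \cite{caprara} used the same rounding for geometric bin-packing.

The guarantees of these algorithms depend on the max-knapsack-profit of the harmonic function.
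Sharma \cite{sharma} expressed this quantity as an integer program whose one constraint has
coefficients $1/2, \ldots, 1/k$. That paper gives an $O(k!)$-time algorithm for the program,
and a closed form when the slope on small items is at least 1.
The algorithm applies to every function that is constant on the same intervals,
whereas the closed form depends on the function's values.
All these functions lead to the same constraint, so we ask:
\emph{does the constraint itself make the problem easy?}
We have not found this question in the literature.

A related question concerns the rounded items.
Bar-Noy, Ladner and Tamir \cite{blt} showed how to pack unit fractions of total size $W$ into
$\lceil W\rceil+1$ bins, and left open whether finding an optimal packing is NP-hard.
We know of no later answer.
Wojtczak \cite{wojtczak} proved that knapsack and partition are strongly NP-hard for rational sizes,
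and tight lower bounds are known for bin-packing with arbitrary integer sizes \cite{bdw}.
Neither result covers unit fractions.
For deciding whether some subset of a set $A \subseteq \{1,\ldots,k\}$ has reciprocal sum 1,
there are sufficient conditions \cite{bloom},
and general subset-sum algorithms, including the recent one in \cite{subsetsum},
give running times exponential in $k$.

We prove hardness for both questions, and show that the right exponent for the last problem
is $\sqrt{k}$ under the Exponential Time Hypothesis (ETH).

Three of our ideas come from earlier work.
Wojtczak \cite{wojtczak} uses different primes to encode different constraints.
Treating denominators in order of their largest prime factor is standard for Egyptian fractions
\cite{martin,croot}.
Grouping vertices into blocks joined by single edges is a known device in ETH lower bounds \cite{cygan}.
The main new step is to make one prime $p$ enforce $\Theta(\log p)$ constraints,
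using only numerator 1 and denominators $O(p^2)$.

\subsection{Preliminaries}

Write $[n] \defeq \{1,\ldots,n\}$ and $I_j \defeq (1/(j+1), 1/j]$.
For a finite set $A$ of positive integers, let $R(A) \defeq \sum_{d\in A} 1/d$.

\begin{definition}
A \emph{$k$-step function} $g$ is given by non-negative rationals $a_1,\ldots,a_{k-1},\mu$.
It equals $a_j$ on $I_j$ for $j\in[k-1]$, and $g(x)=\mu x$ on $[0,1/k]$.
Its \emph{max-knapsack-profit} is the supremum of $\sum_i g(x_i)$ over finite sequences
of non-negative numbers with $\sum_i x_i\le 1$.
\end{definition}
The harmonic function is the case $a_j=1/j$.

A \emph{$k$-instance} is a list of items with sizes in $\{1,1/2,\ldots,1/k\}$.
A packing is \emph{exact} if every bin has load exactly 1.

Let $p$ be a prime, and let $x$ be a rational whose reduced denominator is not divisible by $p^2$.
The \emph{residue} $\res_p(x)\in\F_p$ is $px$ reduced modulo $p$.
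It is additive, and it is zero iff $p$ does not divide the denominator of $x$.
If $p\nmid m$, then $\res_p(1/(pm))=m^{-1}$.

We use the prime number theorem in the forms $\pi(x)\sim x/\ln x$ and
$\sum_{p\le x}\ln p\sim\ln\lcm(1,\ldots,x)\sim x$.
ETH implies that 3-SAT with $t$ clauses has no $2^{o(t)}$-time algorithm \cite{ipz}.
Our running times omit factors polynomial in the input length.

\subsection{Formal Statement of Results}

We begin with the answer to our question.

\begin{theorem}\label{thm:profit}
It is NP-complete to decide whether the max-knapsack-profit of a $k$-step function $g$
exceeds a given rational. Under ETH, this cannot be done in $2^{o(\sqrt k)}$ time.
Both statements hold even if $g$ is non-decreasing, $\mu=0$, and the $a_j$ lie in $[0,1]$ and have
a common denominator of value $2^{O(\sqrt k)}$.

For such functions, the max-knapsack-profit can be computed in $2^{O(\sqrt k)}$ time.
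For arbitrary $k$-step functions, it can be computed in $2^{O(k(\log\log k)^2/\log k)}$ time.
\end{theorem}

The second result answers the question of Bar-Noy, Ladner and Tamir.

\begin{theorem}\label{thm:two}
Given $k$ in unary and a set $A\subseteq[k]$ with $R(A)=2$, it is NP-complete to decide
whether $R(S)=1$ for some $S\subseteq A$. Under ETH, this cannot be done in $2^{o(\sqrt k)}$ time.
\end{theorem}

By adding items of size 1, we get the same lower bound for exact packing into any fixed number
$b\ge2$ of bins. The third result matches it.

\begin{theorem}\label{thm:algo}
Whether some items of a $k$-instance have total size exactly 1 can be decided in
$e^{(1+o(1))\sqrt k}$ time. For fixed $b\ge2$, whether a $k$-instance has an exact packing
into $b$ bins can be decided in $e^{(b-1+o(1))\sqrt k}$ time.
\end{theorem}

The last result shows that the restriction on the number of bins is needed.

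\begin{theorem}\label{thm:many}
An optimal packing of a $k$-instance with at most $k^2$ items can be found in $2^{O(k\log k)}$ time.
Under ETH, whether such an instance has an exact packing cannot be decided in
$2^{o(k/\log^{11}k)}$ time.
\end{theorem}

We do not determine the best exponent for step functions with unrestricted precision,
or for a fixed number of bins that need not be full.

\section{Simple Bounds}\label{sec:simple}

For $z\in\Z_{\ge0}^{k-1}$, let $\cost(z)\defeq\sum_j z_j/(j+1)$.
The next lemma extends Theorem 1 of \cite{sharma}, with the same proof.

\begin{lemma}\label{lem:ip}
The max-knapsack-profit of a $k$-step function is the maximum of
$\sum_j a_jz_j+\mu(1-\cost(z))$ over all $z\in\Z_{\ge0}^{k-1}$ with $\cost(z)<1$.
\end{lemma}
\begin{proof}
A feasible sequence with $z_j$ terms in $I_j$ has $\cost(z)<1$, and its terms in $[0,1/k]$
sum to at most $1-\cost(z)$. Conversely, given $z$, take $z_j$ terms arbitrarily close to
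$1/(j+1)$ from above, and fill the remaining space with terms in $[0,1/k]$.
\end{proof}

\begin{lemma}\label{lem:count}
$\cost(z)$ takes $2^{O(k(\log\log k)^2/\log k)}$ different values in $[0,1]$.
\end{lemma}
\begin{proof}
Call $d\le k$ smooth if it has no prime factor above $k/\ln k$.
The lcm of the smooth numbers is at most $k^{\pi(k/\ln k)}=2^{O(k/\log k)}$,
so their contribution to the cost takes $2^{O(k/\log k)}$ values.
The number of other denominators is at most $\sum_{m<\ln k}\pi(k/m)\le r$,
for an integer $r=\Theta(k\log\log k/\log k)$.
Since $\sum_j z_j\le k$, their contribution takes at most
$\binom{k+r}{r}=2^{O(r\log\log k)}$ values.
\end{proof}

These lemmas give the algorithms in Theorem~\ref{thm:profit}.
Choose $z_1,z_2,\ldots$ in turn, and store the largest profit for each partial cost below 1.
If $\mu=0$ and the $a_j\in[0,1]$ have common denominator $D$,
store instead the smallest cost for each of the at most $kD+1$ partial profits.

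The algorithm in Theorem~\ref{thm:many} is the usual dynamic program over sub-multisets
of the items, of which there are at most $(k^2+1)^k$.

\section{Upper Bound for Exact Packing}

List $[k]$ in non-increasing order of largest prime factor, with 1 at the end.
Let $G_i$ be the gcd of two numbers: the lcm of the first $i$ entries,
and the lcm of the remaining entries.

\begin{lemma}\label{lem:gcd}
$\max_i\ln G_i\le(1+o(1))\sqrt k$.
\end{lemma}
\begin{proof}
We have $G_0=G_k=1$. For $0<i<k$, let $p$ be the largest prime factor of entry $i$.
No prime above $p$ divides $G_i$, and the power of $p$ in $G_i$ is at most $k$.

Suppose $q^e\mid G_i$ for a prime $q<p$ and $e\ge1$. Then $q^e$ divides one of the first $i$ entries.
That entry also has a prime factor at least $p$, so $q^{e+1}<k$.
Thus $q<\sqrt k$, and $e\ge2$ is possible only if $q<k^{1/3}$. Hence
\[ \ln G_i\le\ln k+\sum_{q<\sqrt k}\ln q+k^{1/3}\ln k=(1+o(1))\sqrt k. \qedhere \]
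\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Consider a bin with load exactly 1, and let $x$ be the load due to the first $i$ denominators.
The load due to the others is $1-x$, which has the same reduced denominator as $x$.
So $x$ is a multiple of $1/G_i$.

Process the denominators in order. After step $i$, keep only the reachable loads in $[0,1]$
that are multiples of $1/G_i$. This discards no partial load of a solution.
There are at most $G_i+1$ states, each with at most $k+1$ successors.

For $b$ bins, place every item, and let the state be the vector of loads.
Any $b-1$ loads determine the last one. So there are at most $(G_i+1)^{b-1}$ states,
each with at most $(k+1)^b$ successors. Now apply Lemma~\ref{lem:gcd}.
\end{proof}

\section{Reduction to Congruences}\label{sec:cong}

This section contains the parts shared by the lower bounds in
Theorems~\ref{thm:profit} and~\ref{thm:two}.

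\begin{definition}
A \emph{system} is a simple graph $(V,E)$ of maximum degree at most 6, with two
\emph{terminals} $v_0,v_1$ of degree 1, incident to distinct edges $e_0,e_1$.
Every other vertex $v$ has an equation $\sum_{e\ni v}c_{v,e}x_e=0$ with integer coefficients,
where $\sum_e c_{v,e}=0$ and $\sum_e|c_{v,e}|\le6$.
A \emph{solution} is a vector $x\in\{0,1\}^E$ satisfying these equations.
It is \emph{good} if $x_{e_0}=0$ and $x_{e_1}=1$.
\end{definition}

The all-ones vector $\mathbf 1$ is always a solution. If $x$ is a solution, then so is $\mathbf 1-x$.

\begin{lemma}\label{lem:system}
From a 3-SAT formula with $t$ clauses, we can build in polynomial time a system with $O(t)$ vertices
that has a good solution iff the formula is satisfiable.
\end{lemma}
\begin{proof}
Take a 0/1 unknown for each literal, two slack unknowns $u,u'$ for each clause,
and two more unknowns $w_0,w_1$.
For each variable $y$ and each clause $l_1\vee l_2\vee l_3$, write
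\[ y+\bar y-w_0-w_1=0, \qquad l_1+l_2+l_3-w_1-u-u'=0. \]
These equations are solvable with $w_0=0$ and $w_1=1$ iff the formula is satisfiable.

Create a vertex for each equation. For each unknown, create a path with one vertex per occurrence.
Join that vertex to the equation containing the occurrence, and let this edge replace the occurrence.
Extend the path of $w_i$ by one vertex and join it to $v_i$.
At a path vertex of degree 1, 2 or 3, use the coefficients $(0)$, $(1,-1)$ or $(1,1,-2)$.
These say exactly that all edges touching the path have the same value.
\end{proof}

Fix a system with $n$ vertices, where $n$ is sufficiently large.
Every choice below can be made in time polynomial in $n$.

\subsection{Fillers and Free Sequences}

Fix two disjoint sets $H_0,H_1$ of primes above 10 with $0.5<R(H_i)<0.6$.
They exist because the reciprocal sum of the primes diverges, and they do not depend on the input.
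Let $h_i$ be the product of the primes in $H_i$, and let $H\defeq6h_0h_1$.

Let $Q\defeq10^4n$, let $M$ be the power of 2 in $[2HQ,4HQ)$, and set
\[ k\defeq3M^2,\qquad L\defeq\lcm(1,\ldots,M),\qquad
\ell\defeq\lfloor(\log_2Q)/6\rfloor,\qquad s\defeq\lfloor\ell/100\rfloor. \]
Then $k=\Theta(n^2)$ and $L=2^{O(\sqrt k)}$.

The \emph{main primes} are the $N\sim Q/\ln Q$ primes in $(Q,2Q]$.
Any two of them differ by less than $Q$, so they are incongruent modulo every main prime.
A main prime $p$ divides $L$ exactly once, so $\tau_p\defeq\res_p(-1/L)$ is non-zero.

For an odd prime $q\le M$, let $q^*$ be the largest power of $q$ that is at most $M$.
The \emph{$q$-fillers} are the integers $q^*M/2^i$ with $1\le2^i<q^*$.
All fillers are distinct, even, at most $M^2$, and divide $L$.
Their reciprocal sum is less than $2\pi(M)/M<0.01$.

\begin{lemma}\label{lem:fill}
Every multiple $x$ of $1/L$ can be written as $R(F)+c/M$, where $c\in\Z$ and $F$ is a set of
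$q$-fillers for primes $q$ dividing the denominator of $x$. Moreover, $x-0.01<c/M\le x$.
\end{lemma}
\begin{proof}
By partial fractions, $Mx=c+\sum_q c_q/q^*$ with $c\in\Z$ and $0\le c_q<q^*$,
where $q$ ranges over the odd primes in the denominator of $x$.
Write each $c_q$ in binary and divide by $M$.
\end{proof}

A sequence $(\xi_1,\ldots,\xi_j)$ in $\F_p$ is \emph{free} if $\sum_i c_i\xi_i\ne0$
for every integer vector with $0<\sum_i|c_i|\le\ell$.
We call $\sum_i|c_i|$ the \emph{norm} of the combination.
An integer in $[M]$ is \emph{plain} if it is coprime to $H$ and to every main prime.

\begin{lemma}\label{lem:free}
Let $p$ be a main prime, and let $\Xi$ be a free sequence in $\F_p$ with fewer than $\ell$ terms.
\begin{enumerate}
\item[(a)] $(\Xi,\xi)$ is free for all but at most $\sqrt Q$ values $\xi\in\F_p$.
\item[(b)] Fix a unit class modulo $H$. All but $o(Q)$ elements of $\F_p$ are inverses
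of plain integers in this class.
\item[(c)] For every $\sigma\in\F_p$, there are distinct plain integers $m,m'$,
avoiding any $2\ell$ given values, such that $(\Xi,m^{-1})$ is free and $m^{-1}+m'^{-1}=\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are at most $2^\ell\binom{2\ell}{\ell}\le8^\ell\le\sqrt Q$ coefficient vectors
of norm at most $\ell$. In a vanishing non-zero combination, the coefficient of $\xi$ is
non-zero modulo $p$, so the vector determines $\xi$.

(b) The $p$ smallest positive members of the class are at most $M$ and cover $\F_p$.
At most $NM/Q=o(Q)$ of them are divisible by a main prime.

(c) By (a) and (b), all but $o(Q)$ values of $m^{-1}\in\F_p$ satisfy every requirement.
\end{proof}

To \emph{add twins for $\sigma$} at $p$ means to apply (c), create the numbers $pm$ and $pm'$,
and append $\rho\defeq m^{-1}$ to the free sequence of $p$.
The reciprocals of the first and second twin have residues $\rho$ and $\sigma-\rho$.
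We always avoid the values used by earlier twins at $p$, so all twins are distinct.

\subsection{Assigning Primes to Vertices}

There are fewer main primes than vertices, so vertices must share primes.

\begin{lemma}\label{lem:blocks}
$V$ can be split into at most $N/4$ blocks of size at most $s$, such that no edge lies inside a block
and no two edges join the same pair of blocks.
\end{lemma}
\begin{proof}
Start with $\lfloor2n/s\rfloor$ empty blocks.
This is at most $N/4$, since $s\ge(\ln Q)/500$ and $N\ge Q/(2\ln Q)$.
Insert the vertices one at a time. For a vertex $v$, avoid the full blocks,
the blocks containing a vertex within distance 2 of $v$,
and the blocks already joined to the block of a neighbor of $v$.
This excludes at most $n/s+36+36s$ blocks, so some block remains.
The neighbors of $v$ placed so far lie in distinct blocks, so both properties are preserved.
\end{proof}

\begin{lemma}\label{lem:primes}
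We can assign distinct main primes $p_B$ to the blocks $B$ such that, for each $B$,
the sequence formed by $\tau_{p_B}$ and the inverses of the primes of the adjacent blocks
is free in $\F_{p_B}$.
\end{lemma}
\begin{proof}
Assign the primes one block at a time. Each block has at most $6s<\ell$ neighbors.
Let $\Xi(B,q)$ be the sequence in $\F_q$ formed by $\tau_q$ and the inverses of the primes
assigned so far to neighbors of $B$.
A \emph{candidate} of an unassigned block $B$ is an unused main prime $q$ for which $\Xi(B,q)$ is free.
Initially, every main prime is a candidate.

A step \emph{spoils} $(B,q)$ if it makes $\Xi(B,q)$ non-free.
By Lemma~\ref{lem:free}(a), at most $\sqrt Q$ choices of the next prime spoil a given pair.
We ensure that each step spoils no pair $(B,p_B)$, and at most $2\ell\sqrt Q$ pairs
consisting of an unassigned block and one of its candidates.

When we reach $B$, it therefore has at least $3N/4-2\ell^2\sqrt Q$ candidates.
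At most $\ell\sqrt Q$ of them would spoil the pair of an assigned neighbor,
so at least $N/2$ choices remain.
The unassigned neighbors and their candidates form at most $\ell N$ pairs.
By averaging, one of the remaining choices spoils at most
$\ell N\sqrt Q/(N/2)=2\ell\sqrt Q$ of these pairs.
\end{proof}

Let $e=vw$ be an edge, and let $p$ and $q$ be the primes of the blocks of $v$ and $w$.
The \emph{edge number} of $e$ is $pq$, and we put $\alpha_{v,e}\defeq\res_p(1/(pq))=q^{-1}$.
By Lemma~\ref{lem:blocks}, the edge numbers are distinct, and the $\alpha_{v,e}$ with $v\in B$
are different terms of the free sequence of $p_B$.
Each of the next two sections starts from these sequences.

\section{Lower Bound for Two Bins}

For each block $B$, with prime $p$, extend the free sequence as follows.
\begin{enumerate}
\item For each non-terminal $v\in B$, append a term $\beta_v$ using Lemma~\ref{lem:free}(a).
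\item If $v_i\in B$, choose a plain $m$ with $(h_i/h)pm\equiv-1\pmod h$ for all $h\in H_i$,
such that appending $\beta_{v_i}\defeq(h_im)^{-1}$ keeps the sequence free.
This is possible by Lemma~\ref{lem:free}(a) and (b).
Call $h_ipm$ the \emph{link} of $v_i$, and set $c_{v_i,e_i}\defeq-1$.
\item For each $v\in B$ and $e\ni v$, add twins for $c_{v,e}\beta_v-\alpha_{v,e}$.
Call the appended term $\rho_{v,e}$.
\end{enumerate}
The sequence has at most $13s+1<\ell$ terms.

For an edge $e$, let $C_e$ consist of its edge number and its four twins.
For $e=e_i$, also include the link of $v_i$ and the primes in $H_i$.
The sets $C_e$ are disjoint; let $C$ be their union.

Call a prime \emph{special} if it is main or lies in $H_0\cup H_1$.
The numbers in $C$ divide $L$, are coprime to 6, are at most $M^2$,
and are not divisible by the square of a special prime.
Outside $H_0\cup H_1$ there are at most $17n$ of them, each larger than $Q$,
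so these have reciprocal sum less than $0.01$.

\begin{lemma}\label{lem:core}
For $S\subseteq C$, the denominator of $R(S)$ has no special prime factor iff
$S=\bigcup_{e:\,x_e=1}C_e$ for some solution $x$.
\end{lemma}
\begin{proof}
Let $x_e$, $y_{v,e}$, $y'_{v,e}$ and $u_v$ indicate whether $S$ contains the corresponding edge number,
first twin, second twin and link. Put $u_v=0$ for non-terminals.
For a block $B$, the residue of $R(S)$ at $p_B$ is
\[ \sum_{v\in B}\bigg(\sum_{e\ni v}\Big((x_e-y'_{v,e})\alpha_{v,e}+(y_{v,e}-y'_{v,e})\rho_{v,e}\Big)
+\Big(u_v+\sum_{e\ni v}c_{v,e}y'_{v,e}\Big)\beta_v\bigg). \]
This combination has norm at most $18s\le\ell$, so it vanishes iff all its coefficients do.
That happens iff $x_e=y_{v,e}=y'_{v,e}$ throughout the block,
$x$ satisfies the equations in $B$, and $u_{v_i}=x_{e_i}$ for each terminal in $B$.

For $h\in H_i$, the only multiples of $h$ in $C$ are $h$ and the link of $v_i$.
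Their reciprocals have residues $1$ and $-1$ at $h$.
So $\res_h(R(S))=0$ iff $S$ contains both or neither.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The problem is clearly in NP.
Let $A'$ consist of $C$, the numbers $4,8,\ldots,M$, and all $q$-fillers with $q>3$ not special.
Let $r\defeq2-R(A')$. Then $0.28<r<0.51$.

By Lemma~\ref{lem:core} applied to $\mathbf 1$, the denominator of $r$ has no special prime factor.
Lemma~\ref{lem:fill} gives $3r=R(F)+c/M$ with $0<c<2M$.
Writing $c$ in binary expresses $3r$ as a sum of distinct unit fractions.
Multiply their denominators by 3, and call the resulting set $A''$.
No number in $A'$ is divisible by 3. So $A\defeq A'\cup A''$ satisfies $R(A)=2$ and $A\subseteq[k]$.
Only the numbers in $C$ have special prime factors.

Suppose $S\subseteq A$ and $R(S)=1$. By Lemma~\ref{lem:core}, $S\cap C$ comes from a solution $x$.
Since $R(H_0\cup H_1)>1$, neither $S$ nor $A\setminus S$ contains $H_0\cup H_1$.
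Hence $x_{e_0}\ne x_{e_1}$, and one of $x$ and $\mathbf 1-x$ is good.

Conversely, let $x$ be good and let $S\defeq\bigcup_{e:\,x_e=1}C_e$.
Then $0.39<1-R(S)<0.5$, and neither 3 nor a special prime divides the denominator of $R(S)$.
Lemma~\ref{lem:fill} gives $1-R(S)=R(F)+c/M$ with $F\subseteq A'$ and $0<c<M/2$.
The number $c/M$ is the reciprocal sum of a subset of $\{4,8,\ldots,M\}$.
So $A$ has a subset with reciprocal sum 1.

Since $k=\Theta(n^2)$, Lemma~\ref{lem:system} gives both lower bounds.
\end{proof}

\section{Lower Bound for the Max-Knapsack-Profit}

Now the constraint is strict, and each denominator can be used many times.
We handle strictness by aiming for cost $1-1/L$. We control multiplicities using small penalties.

A \emph{pattern} of a non-terminal $v$ is a set of edges at $v$ whose indicator vector satisfies
the equation of $v$. The only pattern of $v_0$ is $\emptyset$, and the only pattern of $v_1$ is $\{e_1\}$.

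Let $B=\{w_1,\ldots,w_b\}$ be a non-empty block with prime $p$.
Append terms $\delta_1,\ldots,\delta_{b-1}$ to the free sequence from Lemma~\ref{lem:primes},
and put $\delta_0\defeq0$ and $\delta_b\defeq\tau_p$.
For each $i\in[b]$ and each pattern $T$ of $w_i$, add twins for
\[ \delta_i-\delta_{i-1}-\sum_{e\in T}\alpha_{w_i,e}. \]
The sequence has at most $(6+1+64)s<\ell$ terms.

Let $A\subseteq[k]$ consist of the edge numbers, these twins, the number $M$,
and all $q$-fillers with $q$ not assigned to a block.
These numbers are distinct and divide $L$. Give each $d\in A$ a \emph{penalty} $\gamma_d$:
\begin{itemize}
\item An edge number has penalty 2, of which 1 is charged to the block at each end.
\item The twins of a pattern $T$ have penalties 1 and $7-|T|$, charged to their block.
\item All other numbers have penalty 0.
\end{itemize}

\begin{lemma}\label{lem:penalty}
The system has a good solution iff some multiset of numbers from $A$ has reciprocal sum $1-1/L$
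and total penalty at most $8n$.
\end{lemma}
\begin{proof}
Given a good solution $x$, take the edge numbers with $x_e=1$, and at each vertex take the twins
of the pattern selected by $x$. The total penalty is $8n$, and the reciprocal sum $r$ is less than $0.01$.
At an assigned prime $p$, the $\alpha$-terms cancel and the $\delta$-terms telescope, so $\res_p(r)=\tau_p$.
Thus no assigned prime divides the denominator of $1-1/L-r$.
By Lemma~\ref{lem:fill}, fillers and copies of $M$ complete the sum at no penalty.

Conversely, take such a multiset, and consider a block $B$ whose charge is at most $8b$, where $b=|B|$.
Every multiple of $p=p_B$ in $A$ charges at least 1 to $B$,
so the multiset contains at most $8b$ multiples of $p$.
The residue of the reciprocal of each is a combination of norm at most 9.
The sum of these residues minus $\tau_p$ is zero, and has norm at most $72b+1\le\ell$.
So all its coefficients vanish.

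The terms appended by twins show that the two twins of each pattern have equal multiplicity.
Let $y_i$ be the sum of these common multiplicities over the patterns of $w_i$.
The $\delta$-terms give $y_1=\cdots=y_b=1$. So each $w_i$ selects exactly one pattern $T_i$.
The $\alpha$-terms show that the edge number of $e\ni w_i$ occurs once if $e\in T_i$,
and does not occur otherwise. In particular, the charge of $B$ is exactly $8b$.

Hence every block $B$ has charge at least $8|B|$. Since the total is at most $8n$,
equality holds for every block, and the above conclusions hold everywhere.
The multiplicities of the edge numbers then form a good solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profit}]
The algorithms are in Section~\ref{sec:simple}, and Lemma~\ref{lem:ip} gives membership in NP.
For hardness, define $g$ by $\mu\defeq0$ and
\[ a_{d-1}\defeq\frac1d-\frac{\gamma_d}{(8n+1)L}\quad\text{for }d\in A, \]
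with all other $a_j$ equal to 0.
These values lie in $[0,1]$ and have common denominator $(8n+1)L=2^{O(\sqrt k)}$.

In Lemma~\ref{lem:ip}, we may assume that only denominators in $A$ are used.
The cost is then a multiple of $1/L$ below 1.
So the profit exceeds $1-2/L$ iff the cost is $1-1/L$ and the penalty is at most $8n$.
Lemmas~\ref{lem:system} and~\ref{lem:penalty} now give both lower bounds.

Finally, replace $g(x)$ by $\max_{y\le x}g(y)$. This is a non-decreasing $k$-step function.
Its max-knapsack-profit is the same, since shrinking items preserves feasibility.
\end{proof}

\section{Lower Bound for Many Bins}

With many bins, the same few small primes can enforce a different constraint in each bin.
We reduce from 4-Partition, in the following form.
We are given integers $w_1,\ldots,w_n$ of absolute value $n^{O(1)}$, with sum 0 and $4\mid n$,
and must split them into quadruples of sum 0.
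Under ETH, this problem has no $2^{o(n)}$-time algorithm.
This follows from the linear-size reductions from 3-SAT to 3-dimensional matching \cite{jll}
and from there to 4-Partition \cite{gj}, after multiplying each number by 4 and subtracting the target.

We discard the parameters of Section~\ref{sec:cong}.
Let $n$ be large, $\lambda\defeq\lceil\log_2n\rceil$, $Y\defeq\lambda^7$ and $P\defeq n\lambda^2$.
The \emph{registers} are the first $\lambda$ odd primes. Each is at most $\lambda^2$,
and their product $D$ is at least $\lambda!=n^{\omega(1)}$.

\begin{lemma}\label{lem:inverse}
At least $n$ primes $p\in(P,2P]$ have the following property.
For every register $q$, there are a prime $m_q\in(Y,2Y]$ and an integer $j_q\in[\lambda^5]$
such that $qm_q\mid j_qp+1$.
\end{lemma}
\begin{proof}
Fix a register $q$ and a non-zero class modulo $q$.
Let $p$ be a uniformly random \emph{integer} from this class in $(P,2P]$.
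Exactly $\lambda^3$ values $j\in[q\lambda^3]$ satisfy $q\mid jp+1$, and they depend only on the class.

For a prime $m\in(Y,2Y]$, let $E_m$ be the event that $m\mid jp+1$ for one of these $j$.
Since $q\lambda^3<m$, this event consists of exactly $\lambda^3$ classes modulo $m$.
By the Chinese remainder theorem, $\Pr(E_m)=\lambda^3/m$ and
$\Pr(E_m\cap E_{m'})=\lambda^6/(mm')$ for $m\ne m'$, up to additive errors $\lambda^{O(1)}/n$.

So the number of events that occur has mean $\Theta(\lambda^3/\log\lambda)$,
and its variance is at most its mean plus $o(1)$.
By Chebyshev's inequality, no event occurs with probability $O(\log\lambda/\lambda^3)$.
Summing over classes and registers, only $O(n\log\lambda)$ integers in $(P,2P]$
that are coprime to $D$ lack the property. The interval contains $\Theta(n\lambda)$ primes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The algorithm is in Section~\ref{sec:simple}.
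For the lower bound, give each $w_i$ its own prime $p$ from Lemma~\ref{lem:inverse},
found by exhaustive search. Let $t_q\defeq(j_qp+1)/(qm_q)$.
For non-negative integers $c_q$ chosen below, the \emph{group} of $w_i$ consists of
$c_q$ items of size $1/(pqm_q)$ for each register $q$,
and $z\defeq p-\sum_qc_qt_q$ items of size $1/p$. Its total size is
\[ \sigma_i=\frac zp+\sum_q\frac{c_q}{pqm_q}=1-\sum_q\frac{c_qj_q}{qm_q}. \]

Since $q\nmid j_q$, we can choose $0\le c_q<q$ such that $\res_q(\sigma_i)=w_i \bmod q$ for every register.
Then $\sigma_i>1-1/\lambda$.
Increasing $c_3$ by 3 preserves these residues and decreases $\sigma_i$ by $j_3/m_3<\lambda^{-2}$.
Repeat this until $0.22<\sigma_i<0.23$. Then $z/p\ge\sigma_i-1/p>0$, so the group is well-defined.

At $p$, the items of the group have residues $t_q$ and 1.
These are positive integers, and their sum over the group is exactly $p$.
So no non-empty proper part of the group has residue zero at $p$.

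Let $M$ be the power of 2 in $(Y,2Y]$. For each group and each register $q$,
add $d_q$ \emph{extra} items of size $1/(m_qM)$, where $0\le d_q<m_q$ and
$d_qq\equiv c_qj_qM\pmod{m_q}$.
The total size of a group and its extra items is then a multiple of $1/(DM)$.
It is less than $0.24$, and its residue at every register is $w_i$.
Since $\sum_iw_i=0$, the total size of all items is a multiple of $1/M$.
Add items of size $1/M$ until the total is $n/4$.
This is a $k$-instance for $k\defeq4n\lambda^{11}$, and it has at most $kn/4\le k^2$ items.

Suppose the $w_i$ split into quadruples of sum 0.
Put the four groups of each quadruple in one bin, together with their extra items.
Each load is a multiple of $1/M$ below 1, and the items of size $1/M$ complete an exact packing.

Conversely, in an exact packing, every load has residue zero at the prime of each group.
That prime divides no denominator outside its group, so no group is split.
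Five groups do not fit in a bin, so each of the $n/4$ bins contains exactly four.
The residues at the registers show that the sum of their four numbers $w_i$ is divisible by $D$.
Since $D=n^{\omega(1)}$, this sum is 0.

As $k=\Theta(n\log^{11}n)$, a $2^{o(k/\log^{11}k)}$-time algorithm would solve 4-Partition
in $2^{o(n)}$ time.
\end{proof}

\begin{thebibliography}{99}
\bibitem{blt} A.~Bar-Noy, R.~E. Ladner and T.~Tamir.
Windows scheduling as a restricted version of bin packing.
\emph{ACM Trans. Algorithms}, 3(3), 2007.
\bibitem{bloom} T.~F. Bloom. On a density conjecture about unit fractions. arXiv:2112.03726, 2021.
\bibitem{bdw} K.~Bringmann, A.~D\"urr and K.~Wegrzycki.
Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and
multi-machine scheduling. arXiv:2603.12999, 2026.
\bibitem{caprara} A.~Caprara. Packing $d$-dimensional bins in $d$ stages.
\emph{Math. Oper. Res.}, 33(1), 2008.
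\bibitem{croot} E.~S. Croot III. On unit fractions with denominators in short intervals.
\emph{Acta Arith.}, 99, 2001.
\bibitem{cygan} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki
and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64(3), 2017.
\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane.
Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{jll} K.~Jansen, F.~Land and K.~Land.
Bounding the running time of algorithms for scheduling and packing problems.
\emph{SIAM J. Discrete Math.}, 30(1), 2016.
\bibitem{leelee} C.~C. Lee and D.~T. Lee. A simple on-line bin-packing algorithm.
\emph{J. ACM}, 32(3), 1985.
\bibitem{martin} G.~Martin. Dense Egyptian fractions. \emph{Trans. Amer. Math. Soc.}, 351, 1999.
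\bibitem{subsetsum} OpenAI. Subset Sum in time $O(2^{0.49n})$.
Preprint, \url{github.com/openai/math}, 2026.
\bibitem{sharma} E.~Sharma. Analysis of the harmonic function used in bin-packing.
arXiv:2011.11618, 2020.
\bibitem{wojtczak} D.~Wojtczak. On strong NP-completeness of rational problems.
arXiv:1802.09465, 2018.
\end{thebibliography}

\end{document}
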